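\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\into}{int}

\title{A dichotomy for Zeng reformulations of pessimistic problems with several followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng's reformulation turns a pessimistic bilevel problem into an optimistic one, and so gives access to mathematical programs with complementarity constraints (MPCC). With several followers, the pessimistic problem is $\Sigma_2^p$-hard already for linear data. We locate the dividing line for followers described by a variational inequality. Call their game \emph{box convex} if its equilibrium set is convex and stays convex when bounds are imposed on the variables. For box convex games on compact, convex, constraint qualified sets, and a leader's objective that is concave and differentiable in the $q$ follower variables, we give an MPCC with $O(q\log q)$ copies of the equilibrium conditions whose infimum is the pessimistic value. No monotonicity is needed. For linear complementarity problems with a fixed column sufficient matrix we give an exact reformulation. Conversely, for polynomial games closed under products and bounds, one instance that is not box convex makes the pessimistic problem $\Sigma_2^p$-hard. For affine data, concave piecewise linear objectives and any class of integer matrices closed under direct sums, the problem is in NP if all the matrices are column sufficient, and is $\Sigma_2^p$-complete otherwise.
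\end{abstract}

\section{Introduction}

A pessimistic leader evaluates each decision at the worst response that it can provoke. For one follower, Zeng \cite{Zeng} observed that this costs no additional level: the leader announces a response $\hat y$, and the worst case is taken over the points that the follower likes at least as much as $\hat y$. Parra and Salas \cite{PS} studied when the resulting optimistic problem can be written as a mathematical program with complementarity constraints (MPCC). For a convex follower and a concave leader's objective, they showed that constraint qualification may be lost, and that a convergent relaxation restores it. Other single-level formulations for one follower appear in \cite{LSS,SZ}.

Several followers who play a game have no common objective with which to compare $\hat y$. Aussel, Salas and Schmidt \cite{ASS} showed that this is a real obstruction. With linear data and generalized Nash followers, the optimistic problem is NP-complete and the pessimistic one is $\Sigma_2^p$-complete. This raises the question of which games admit a reduction of Zeng's type.

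For monotone games there is a classical device. One tilts the followers' costs against the leader, as Molodtsov did for one follower \cite{Mol,LM}; see \cite[Chapter~12]{FP} for the related Tikhonov selection. Without monotonicity, this can select the best equilibrium instead of the worst one (Example~\ref{ex:tilt}).

In this paper, we show that the relevant property is a weaker one, which we call \emph{box convexity}: the equilibrium set is convex, also after bounds are imposed on the followers' $q$ variables. Throughout, the leader's objective is concave in these variables.
\begin{enumerate}
\item For box convex games on compact convex sets, we construct an optimistic problem with $O(q\log q)$ copies of the game whose infimum is the pessimistic value (Theorem~\ref{thm:main}). It preserves constraint qualification, so for differentiable and constraint qualified data it is an MPCC (Corollary~\ref{cor:mpcc}). We do not claim that the infimum is attained. A reformulation that only evaluates the map of the game needs at least $q$ copies (Proposition~\ref{prop:lower}).
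\item For linear complementarity problems with a fixed column sufficient matrix, $q+1$ copies give an exact reformulation (Theorem~\ref{thm:lcp}).
\item For every class of polynomial games closed under products and bounds, the pessimistic decision problem is in $\exists\R$ if all its instances are box convex, and is $\Sigma_2^p$-hard otherwise. For linear complementarity problems over a class of matrices closed under direct sums, the two cases are NP and $\Sigma_2^p$-complete, and column sufficiency decides between them (Theorem~\ref{thm:dichotomy}). Hardness uses piecewise linear concave objectives.
\end{enumerate}

The construction starts from one observation. An equilibrium of the game restricted to a box, if it is not an equilibrium of the original game, proves that the interior of the box contains no equilibrium. The leader announces such points together with some true equilibria, and convexity turns this information into valid linear inequalities.

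Several ingredients have precedents. Column sufficiency characterizes convexity of the solution sets of linear complementarity problems \cite{CPV}. Artificial upper bounds were used in \cite{KMNY} to detect that such a problem has no solution, and matrices that are also row sufficient have a duality theorem \cite{FT}. Obtaining cuts from membership information is familiar from oracle-based convex optimization \cite{GLS,LSV}. Our count of copies uses a version for convex bodies of the two-point case of Dobbins' theorem \cite{Dob}. Simulating a Boolean variable by a gap in a nonconvex set is standard in constraint satisfaction \cite{BJO}.

\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $e_j$ for the canonical vectors and $\odot$ for the componentwise product. The maximum norm is $\|\cdot\|$, its dual is $\|\cdot\|_1$, and the Euclidean norm is $|\cdot|$. We put $B(c,r)=\{y:\|y-c\|\le r\}$. A \emph{box} is a product of closed intervals, possibly unbounded. The support function of a compact convex set $P$ is $\sigma_P$. Its subdifferentials $\partial\sigma_P(u)$ are the \emph{exposed faces} of $P$, including $P=\partial\sigma_P(0)$. A \emph{$\delta$-minimizer} is a feasible point whose value is within $\delta$ of the infimum. The class $\exists\R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over $\R$; see \cite{SCM}.

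\paragraph{Games and variational inequalities:} A \emph{game} is a pair $(K,T)$, where $K\subset\R^q$ is nonempty, closed and convex, and $T:K\to\R^q$ is continuous. Its set of \emph{equilibria} is
\[
\SOL(K,T)=\{y\in K:\ \ip{T(y)}{w-y}\ge0\quad\forall w\in K\}.
\]
This set is closed, and it is nonempty if $K$ is compact \cite[Corollary~2.2.5]{FP}. If $K=\prod_iK_i$, the inequality splits into one inequality per factor. If moreover $T=(\nabla_{y_i}f_i)_i$ with $f_i$ convex in $y_i$, then $\SOL(K,T)$ is the set of Nash equilibria. The \emph{product} of two games is $(K\times K',(T,T'))$, and its equilibria are the pairs of equilibria.

\paragraph{Constraint qualification:} Let $K=\{y:h(y)=0,\ g(y)\le0\}$, with $h$ affine and the components of $g$ convex and differentiable. As in \cite{PS}, this representation is \emph{constraint qualified} if, at every $y\in K$, the normal cone is
\[
N_K(y)=\{\nabla h(y)^\top\lambda+\nabla g(y)^\top\mu:\ \mu\ge0,\ \mu\odot g(y)=0\}.
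\]
In that case $y\in\SOL(K,T)$ if and only if there are $\lambda,\mu$ with
\begin{equation}\label{eq:kkt}
T(y)+\nabla h(y)^\top\lambda+\nabla g(y)^\top\mu=0,\quad y\in K,\quad\mu\ge0,\quad\mu\odot g(y)=0.
\end{equation}

\section{Pessimistic formulation and assumptions}\label{sec:setting}

For $x\in X$, let $(K(x),T(x,\cdot))$ be a game with equilibrium set $S(x)$. We study
\begin{equation}\label{eq:P}\tag{P}
\inf_{x\in X}\varphi(x),\qquad\varphi(x):=\sup_{y\in S(x)}F(x,y),
\end{equation}
where $F:X\times\R^q\to\R$.

\begin{assumption}\label{as:standard}
The set $X\subset\R^p$ is nonempty and compact. There is a cube $Y=[-R,R]^q$ such that $K(x)\subset\into Y$ for all $x\in X$. The function $F$ is continuous on $X\times Y$, and $F(x,\cdot)$ is concave for all $x\in X$.
\end{assumption}

\begin{definition}
A \emph{quota} for a game $(K,T)$ is a box $B$ with $K\cap\into B\neq\emptyset$. The game is \emph{box convex} if $\SOL(K\cap B,T)$ is convex for every quota $B$, including $B=\R^q$.
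\end{definition}

\begin{assumption}\label{as:box}
For every $x\in X$, the game $(K(x),T(x,\cdot))$ is box convex.
\end{assumption}

The last assumption is needed only to write KKT conditions.

\begin{assumption}\label{as:cq}
For every $x\in X$, the function $F(x,\cdot)$ is differentiable, and $K(x)=\{y:h(x,y)=0,\ g(x,y)\le0\}$ is a constraint qualified representation.
\end{assumption}

A matrix $M$ is \emph{column sufficient} if $d\odot Md\le0$ implies $d\odot Md=0$.

\begin{proposition}\label{prop:examples}
A game $(K,T)$ is box convex in each of the following cases.
\begin{enumerate}
\item[(i)] $T$ is monotone or pseudomonotone.
\item[(ii)] $K=\prod_iK_i$ and $T_i(y)=\lambda_i(y)T'_i(y)$, where $\lambda_i>0$ and $(K,T')$ is box convex.
\item[(iii)] $K=\prod_iK_i$ and $T_i(y)=A_i^\top\Phi_i(A_1y_1,\dots,A_ny_n)$, where the $A_i$ are matrices and $\max_i\ip{u_i-u_i'}{\Phi_i(u)-\Phi_i(u')}>0$ whenever $u\ne u'$.
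\item[(iv)] $K$ is a box and $T(y)=My+b$, with $M$ column sufficient.
\end{enumerate}
\end{proposition}
\begin{proof}
Case (i) is \cite[Theorem~2.3.5]{FP}. In the other cases $K\cap B$ is a product, which gives (ii). For two equilibria $y,z$ on $K\cap B$ and each factor $i$, we have
\begin{equation}\label{eq:two}
\ip{T_i(y)}{z_i-y_i}\ge0,\qquad\ip{T_i(z)}{y_i-z_i}\ge0.
\end{equation}
In (iii), adding these inequalities shows that $A_iy_i=A_iz_i$ for all $i$. Conversely, if $y$ is an equilibrium, then so is every $z\in K\cap B$ that satisfies these linear equations. In (iv), take the coordinates as factors. Column sufficiency forces equality in \eqref{eq:two}, so for each $i$ either $y_i=z_i$ or $T_i(y)=T_i(z)=0$. Hence every point of $[y,z]$ is an equilibrium.
\end{proof}

Case (i) contains the convex follower of \cite{PS}. Case (iii) allows nonmonotone interaction through aggregates, such as link flows, that do not determine the strategies.

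\begin{example}\label{ex:tilt}
Let $K=[-1,1]^2$, $T(y)=(y_2,y_2)$ and $F(y)=y_1+2y_2$. The game is box convex by (iv). Its equilibrium set is $[-1,1]\times\{0\}$, so the pessimistic value is $1$. For $0<s<1/2$, the tilted game $(K,T-s\nabla F)$ has the unique equilibrium $(-1,2s)$. Its value tends to $-1$ as $s\to0$, which is the optimistic value.\hfill$\Diamond$
\end{example}

\section{Zeng reformulation for several followers}\label{sec:zeng}

\begin{lemma}\label{lem:exclusion}
Let $(K,T)$ be box convex, let $S=\SOL(K,T)$, and let $B$ be a box. If $S\cap\into B\ne\emptyset$, then $\SOL(K\cap B,T)\subset S$.
\end{lemma}
\begin{proof}
Take $y\in S\cap\into B$ and $z\in\SOL(K\cap B,T)$. Then $B$ is a quota and $y\in\SOL(K\cap B,T)$. For $0\le s<1$, the point $z_s=(1-s)y+sz$ therefore lies in $\SOL(K\cap B,T)$, and also in $\into B$. A short step from $z_s$ towards any $w\in K$ stays in $K\cap B$, so $z_s\in S$. Since $S$ is closed, $z\in S$.
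\end{proof}

Let $D=2qR$ be the diameter of $Y$ for $\|\cdot\|_1$, and put
\[
N_k=2^{k+1}(k+3),\qquad N=N_{\lceil\log_2q\rceil}\le4q(\log_2q+4).
\]
The leader announces $N$ equilibria $\hat y=(\hat y^1,\dots,\hat y^N)\in S(x)^N$ and $q$ objects of the following kind.

\begin{definition}
Let $\eps\in(0,1]$. An \emph{$\eps$-cut} for $(x,\hat y)$ consists of a center $c\in Y$, a slope $a\in\R^q$, numbers $r\ge0$, $\eta\ge0$, $\tau\ge\eps$, and points $u,w\in K(x)$, $z$ and $v^{j,\pm}$, $j\in[q]$, such that
\begin{enumerate}
\item[(C1)] $\|u-c\|\le(1-\eps)r$;
\item[(C2)] $z\in\SOL(K(x)\cap B(c,r),T(x,\cdot))$ and $\ip{T(x,z)}{z-w}\ge\eps r$;
\item[(C3)] $v^{j,\pm}\in\conv\{\hat y^1,\dots,\hat y^N\}$ and $\|c\pm\tau e_j-v^{j,\pm}\|\le r\pm\tau a_j+\tau\eta$, for all $j$ and both signs.
\end{enumerate}
Its affine function is $\ell(y)=r+\ip{a}{y-c}-D\eta$.
\end{definition}

A \emph{trivial cut} always exists: take $r=0$, $a=0$, $\tau=\eta=1$, and all points, including $c$, equal to $\hat y^1$. The reformulation is the optimistic problem
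\begin{equation}\label{eq:Z}\tag{$\mathcal Z_\eps$}
\begin{array}{cl}
\displaystyle\min_{x,\hat y,\mathrm{cuts},y}&F(x,y)\\
\text{s.t.}&\begin{cases}
x\in X,\quad\hat y\in S(x)^N,\\
\ell_1,\dots,\ell_q\text{ are the functions of $q$ $\eps$-cuts for }(x,\hat y),\\
y\text{ solves }\displaystyle\max_y\{F(x,y):\ y\in K(x),\ \ell_i(y)\le\eps\ \ \forall i\in[q]\}.
\end{cases}
\end{array}
\end{equation}
It contains $N+q$ copies of the followers' equilibrium conditions. We write $\varphi_\eps(x)$ for its infimum when $x$ is fixed, and $d_V(y)=\min_{v\in V}\|y-v\|$ for a nonempty compact set $V$.

\begin{lemma}\label{lem:valid}
Under Assumptions~\ref{as:standard} and~\ref{as:box}, the function of every $\eps$-cut satisfies $\ell\le0$ on $S(x)$.
\end{lemma}
\begin{proof}
Put $S=S(x)$. We first show that $d_S(c)\ge r$. This is clear if $r=0$. If $r>0$, then $z\notin S$ by (C2), and Lemma~\ref{lem:exclusion} gives $S\cap\into B(c,r)=\emptyset$.

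Since $S$ is convex, $d_S$ is convex and $v^{j,\pm}\in S$. For $\xi\in\partial d_S(c)$, condition (C3) gives
\[
r\pm\tau\xi_j\le d_S(c\pm\tau e_j)\le r\pm\tau a_j+\tau\eta.
\]
Thus $\|\xi-a\|\le\eta$. For $y\in S$, it follows that $0=d_S(y)\ge r+\ip{\xi}{y-c}\ge\ell(y)$.
\end{proof}

It remains to produce sufficiently tight cuts from only $N$ equilibria. We need two lemmas of convex analysis.

\begin{lemma}\label{lem:split}
Let $m\ge1$ and let $P$ be a nonempty compact convex set with $\dim P\le2m$. Every $\xi\in P$ is a limit of points $(\xi_1+\xi_2)/2$, where each $\xi_i$ lies in an exposed face of $P$ of dimension at most $m$.
\end{lemma}
\begin{proof}
We may assume that $n=\dim P>m$. By density and translation, we may also assume that $\xi=0$ is an interior point of $P\subset\R^n$. For $w\in P$, let $f(w)$ be the dimension of the face that has $w$ in its relative interior. Let $\Sigma$ be the closure of $\{w\in P:f(w)\le m\}$. By Asplund's theorem \cite{Asp}, every point with $f(w)\le m$ is a limit of points in exposed faces of dimension at most $m$. It therefore suffices to show that $\Sigma\cap(-\Sigma)\neq\emptyset$.

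Consider the convex body $Q=P\cap(-P)$. Its \emph{one-skeleton} consists of the points of $Q$ that are not centers of two-dimensional discs in $Q$. If $w\in Q$ and $f(w)+f(-w)\ge n+2$, the direction spaces of the two faces share a plane, and $w$ is the center of such a disc. Hence $f(w)+f(-w)\le2m+1$ on the one-skeleton, which is thus contained in $\Sigma\cup(-\Sigma)$.

By a theorem of Larman and Rogers \cite{LR}, any two exposed points of a convex body are joined by an arc in its one-skeleton. Join an exposed point $w_0$ of $Q$ to $-w_0$. The closed sets $\Sigma$ and $-\Sigma$ cover this arc, and each contains one of its endpoints. So they intersect.
\end{proof}

Let $U=\{\xi:\|\xi\|_1\le1\}$. For a function $\omega$, a finite set $Z\subset\R^q$ and $c\in Z$, define the compact set
\[
\partial_Z\omega(c)=\{\xi\in U:\ \omega(c)+\ip{\xi}{z-c}\le\omega(z)\quad\forall z\in Z\}.
\]
It can only shrink when $Z$ is enlarged.

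\begin{lemma}\label{lem:sample}
Let $\omega:\R^q\to\R$ be convex and $1$-Lipschitz for $\|\cdot\|$. Let $y\in\R^q$, $\xi\in\partial\omega(y)$ and $\delta>0$. There are a set $Z\subset B(y,\delta)$ of at most $N$ points and finitely many pairs $(c,a)\in Z\times\partial\omega(y)$ such that
\begin{enumerate}
\item[(a)] some convex combination $\bar a$ of the vectors $a$ satisfies $|\bar a-\xi|<\delta$;
\item[(b)] $|\xi'-a|<\delta$ for every pair $(c,a)$ and every $\xi'\in\partial_Z\omega(c)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a subspace $L$ with orthogonal projection $\pi_L$, call $(\omega,y)$ \emph{$(L,n)$-determined} if the conclusion holds for all $\xi\in\partial\omega(y)$ and $\delta>0$, with at most $n$ points and with $|\pi_L(\xi'-a)|<\delta$ in (b).

\emph{Step 1.} Let $P=\partial\omega(y)$, and let $L'\subset L$ be subspaces with $P-P\subset L'$ and $\dim L-\dim L'=m$. We claim that if $(\sigma_P,0)$ is $(L',n)$-determined, then $(\omega,y)$ is $(L,n+2m)$-determined.

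Take $Z$ and pairs $(c,a)$ for $\sigma_P$, $\xi$ and $\delta/2$. Let $b_1,\dots,b_m$ be an orthonormal basis of $L\cap L'^\perp$. The function $\ip{\cdot}{b_i}$ has a constant value $\alpha_i$ on $P$. Since the directional derivative $\omega'(y;\cdot)$ equals $\sigma_P$, there is $\tau\in(0,\delta)$ with
\[
\omega(y\pm\tau b_i)\le\omega(y)\pm\tau\alpha_i+\frac{\tau\delta}{2q}\qquad\forall i\in[m].
\]
Put $Z_s=(y+sZ)\cup\{y\pm\tau b_i:i\in[m]\}$ and use the pairs $(y+sc,a)$. Let $\xi'$ be a limit of vectors in $\partial_{Z_s}\omega(y+sc)$ along a sequence $s\downarrow0$. In the inequalities at the points $y+sz$, subtract $\omega(y)$ and divide by $s$. This gives $\xi'\in\partial_Z\sigma_P(c)$, so $|\pi_{L'}(\xi'-a)|<\delta/2$. The inequalities at $y\pm\tau b_i$ give $|\ip{\xi'-a}{b_i}|\le\delta/(2q)$. Hence $|\pi_L(\xi'-a)|<\delta$. Since $U$ is compact, this strict inequality holds on all of $\partial_{Z_s}\omega(y+sc)$ for small $s$. Also $Z_s\subset B(y,\delta)$ for small $s$, which proves the claim.

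\emph{Step 2.} Let $P\subset U$ be nonempty, compact and convex, with $P-P\subset L$ and $\dim L\le2^k$. We show by induction on $k$ that $(\sigma_P,0)$ is $(L,N_k)$-determined. By homogeneity, the requirement $Z\subset B(0,\delta)$ can always be met by rescaling.

If $k=0$, then $P$ is the convex hull of two singleton exposed faces $P_i=\partial\sigma_P(u_i)$, possibly equal. Each $(\sigma_{P_i},0)$ is $(\{0\},1)$-determined, so $(\sigma_P,u_i)$ is $(L,3)$-determined by Step~1. The union of the two sets, with the union of the two families of pairs, works with at most $6=N_0$ points.

Let $k\ge1$. By Lemma~\ref{lem:split}, $\xi$ is within $\delta/2$ of a point $(\xi_1+\xi_2)/2$, with $\xi_i\in P_i=\partial\sigma_P(u_i)$ and $\dim P_i\le2^{k-1}$. Choose subspaces $L_i$ with $P_i-P_i\subset L_i\subset L$ and $\dim L_i=\min\{\dim L,2^{k-1}\}$. By induction and Step~1, $(\sigma_P,u_i)$ is $(L,N_{k-1}+2^k)$-determined. Apply this to $\xi_i$ and $\delta/2$, and take unions again. This uses at most $2N_{k-1}+2^{k+1}=N_k$ points.

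The lemma follows from Step~2 with $P=\partial\omega(y)$ and Step~1 with $L'=L=\R^q$.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:standard} and~\ref{as:box}, for every $x\in X$,
\[
\varphi(x)\le\varphi_\eps(x)<+\infty\quad\forall\eps\in(0,1],\qquad\lim_{\eps\downarrow0}\varphi_\eps(x)=\varphi(x).
\]
\end{theorem}
\begin{proof}
Fix $x$ and omit it from the notation. By Lemma~\ref{lem:valid}, the feasible set of the inner maximization always contains $S$, so $\varphi\le\varphi_\eps$. Trivial cuts show that $\varphi_\eps\le\max_KF$.

Let $t>\varphi$. We prove that $\varphi_\eps<t$ for all small $\eps$. The set $A=\{y\in K:F(y)\ge t\}$ is compact, convex and disjoint from $S$. If it is empty, trivial cuts suffice. Otherwise, let $y_0$ minimize $d_S$ on $A$, and put $d=d_S(y_0)>0$. There is $\xi\in\partial d_S(y_0)$ with $\ip{\xi}{y-y_0}\ge0$ on $A$. Choose $\delta>0$ with $(3+4D)\delta<d$ and $B(y_0,\delta)\subset Y$, and apply Lemma~\ref{lem:sample} to $d_S$, $y_0$, $\xi$ and $\delta$.

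For each point of $Z$, choose a nearest point of $S$. List these as $\hat y^1,\dots,\hat y^N$, with repetitions if necessary, and let $V\subset S$ be their convex hull. Then $d_V=d_S$ on $Z$. For each pair $(c,a)$, this gives $\partial d_V(c)\subset\partial_Zd_S(c)$, and hence $d_V'(c;\pm e_j)\le\pm a_j+\delta$. So there is $\tau\in(0,1]$ with
\[
d_V(c\pm\tau e_j)\le d_S(c)\pm\tau a_j+2\delta\tau\qquad\forall j\in[q].
\]
Put $r=d_S(c)-\delta\tau$, $\eta=3\delta$ and $u=y_0$. Nearest points $v^{j,\pm}$ of $V$ to $c\pm\tau e_j$ satisfy (C3). Moreover, $r\ge d-2\delta>\delta\ge\|u-c\|$. Thus $K\cap B(c,r)$ is nonempty and compact, and the restricted game has an equilibrium $z$. Since $r<d_S(c)$, we have $z\notin S$, so some $w\in K$ satisfies $\ip{T(z)}{z-w}>0$. These data form an $\eps$-cut for all small $\eps$.

The function of this cut satisfies $\ell(y)\ge d-3\delta-3D\delta+\ip{a}{y-y_0}$. Taking the convex combination in Lemma~\ref{lem:sample}(a), we obtain
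\[
\max_{(c,a)}\ell(y)\ge d-(3+4D)\delta>0\qquad\forall y\in A.
\]
So $A$ and the convex sets $\{\ell\le0\}$ have no common point. By Helly's theorem, this already holds for at most $q+1$ of these sets. One of them is $A$, because the others contain $S$. With repetitions, we obtain $q$ cuts such that $\max_i\ell_i>0$ on $A$. By compactness, $\max_i\ell_i>\eps$ on $A$ for small $\eps$, and then the inner maximum is smaller than $t$.
\end{proof}

The next result shows that the number of copies cannot be much smaller, and that convexity of $S(x)$ alone is not enough.

\begin{proposition}\label{prop:lower}
Let $K=[-1,1]^q$, $T(y)=y$ and $F(y)=\sum_jy_j$, so that the pessimistic value is $0$. Let $Z\subset\R^q$ be finite. There is a game $(K,T')$ with $T'=T$ on $Z$ and pessimistic value at least $1/2$, which
\begin{enumerate}
\item[(i)] is box convex, if $Z$ has fewer than $q$ points;
\item[(ii)] has a convex equilibrium set, if $q\ge2$ and $Z$ is arbitrary.
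\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $\nu\perp Z$ with some $\nu_j>0$. Choose a positive diagonal matrix $\Lambda$ such that $d=\Lambda\nu$ has $d_j=1$ and its other entries are so small that $d\in K$ and $F(d)\ge1/2$. Put $T'(y)=y-d\ip{\nu}{y}/\ip{\nu}{d}$. Then $T'=T$ on $Z$ and $T'(d)=0$. The matrix of $\Lambda^{-1}T'$ is $\Lambda^{-1}-\nu\nu^\top/(\nu^\top\Lambda\nu)$, which is positive semidefinite by the Cauchy--Schwarz inequality. Proposition~\ref{prop:examples}(i) and (ii) apply.

(ii) Choose $d\in K$ with $F(d)\ge1/2$ such that $[0,d]$ misses $Z\setminus\{0\}$. Let $\vartheta\ge0$ be continuous, vanish exactly on $[0,d]$, and equal $1$ on $Z\setminus\{0\}$. Put $T'(y)=\vartheta(y)y$. Testing with $w=0$ shows that the equilibrium set is $[0,d]$.
\end{proof}

Consider a reformulation that involves $T$ only through its values at $n$ variable points, and whose infimum is the pessimistic value for all box convex games. For the data above it has a feasible point of value less than $1/2$. This point stays feasible, with the same value, for every $T'$ that agrees with $T$ at those $n$ points. Hence $n\ge q$. Problem~\eqref{eq:Z} uses $N+q\le q(4\log_2q+17)$ points, which is optimal up to a logarithmic factor.

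\section{Constraint qualifications and approximation scheme}\label{sec:cq}

\begin{proposition}\label{prop:cq}
Consider Assumptions~\ref{as:standard}--\ref{as:cq}. For any $\eps$-cuts, the sets $K(x)\cap B(c,r)$ and $\{y\in K(x):\ell_i(y)\le\eps\ \forall i\in[q]\}$ are constraint qualified, when their affine inequalities are appended to the representation of $K(x)$.
\end{proposition}
\begin{proof}
We argue as in \cite{PS}. Let $P$ be defined by affine inequalities that hold strictly at some point of $K(x)$. Then $N_{K(x)\cap P}=N_{K(x)}+N_P$ by \cite[Corollary~23.8.1]{Roc}, and $N_P$ is generated by the gradients of the active inequalities. So $K(x)\cap P$ is constraint qualified. For the second set, any point of $S(x)$ is such a point, by Lemma~\ref{lem:valid}. For the first set with $r>0$, the point $u$ is one, by (C1). If $r=0$, the gradients $\pm e_j$ of the active bounds already generate $\R^q$.
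\end{proof}

\begin{corollary}\label{cor:mpcc}
Under Assumptions~\ref{as:standard}--\ref{as:cq}, the feasible set of \eqref{eq:Z} is the projection of the feasible set of an MPCC with the same objective. Its numbers of additional variables and constraints are polynomial in $q$ and in the number of constraints of $K(x)$. If $\eps\in(0,1]$ is made a variable, one obtains a single MPCC whose infimum at every fixed $x$ equals $\varphi(x)$.
\end{corollary}
\begin{proof}
Replace the $N+q$ equilibrium conditions by \eqref{eq:kkt}, and the concave inner maximization by its KKT conditions. Proposition~\ref{prop:cq} shows that these replacements are equivalences. Norm bounds are systems of inequalities, and convex hulls are written with weights. The condition $\eps\in(0,1]$ reads $\eps s=1$, $s\ge1$. Now apply Theorem~\ref{thm:main}.
\end{proof}

The approximation scheme of \cite{PS} now extends to several followers. As there, it concerns global minimization.

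\begin{theorem}\label{thm:conv}
Consider Assumptions~\ref{as:standard} and~\ref{as:box}. Let $\eps_n\in(0,1]$ and $\delta_n>0$ tend to zero. Let $(x_n,y_n)$ be components of a $\delta_n$-minimizer of \eqref{eq:Z} with $\eps=\eps_n$. Then $F(x_n,y_n)$ and $\varphi(x_n)$ converge to $\inf_X\varphi$. If $\varphi$ is lower semicontinuous, every accumulation point of $(x_n)$ solves \eqref{eq:P}.
\end{theorem}
\begin{proof}
For every $x\in X$, Theorem~\ref{thm:main} gives
\[
\inf_X\varphi\le\varphi(x_n)\le F(x_n,y_n)\le\varphi_{\eps_n}(x)+\delta_n\longrightarrow\varphi(x).
\]
Taking the infimum over $x$ proves the first assertion, and the second follows from it.
\end{proof}

\section{Exact reformulation for linear complementarity problems}\label{sec:lcp}

In this section Assumption~\ref{as:standard} is dropped. We take $K=\R^q_+$ and $T(x,y)=My+b(x)$, with $M$ fixed and $b$ arbitrary. Thus
\begin{equation}\label{eq:lcp}
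S(x)=\{y\ge0:\ My+b(x)\ge0,\ y\odot(My+b(x))=0\},
\end{equation}
which may be empty or unbounded. As in \cite{ASS}, the leader must choose $x$ with $S(x)\neq\emptyset$.

A nonzero vector of the subspace $W=\{(d,Md):d\in\R^q\}$ is \emph{elementary} if its support is minimal. Every nonzero $\zeta\in W$ is a sum of elementary vectors whose nonzero entries have the same signs as the corresponding entries of $\zeta$ \cite{Roc69}. There are finitely many elementary vectors up to scaling. Let $\kappa\ge1$ bound the absolute ratios between nonzero entries of each of them. For an integer matrix, Cramer's rule allows $\kappa=q!\max\{1,\max_{i,j}|M_{ij}|\}^q$.

The leader announces $\hat y$, $r$ and points $z^i$ such that
\begin{enumerate}
\item[(L1)] $\hat y\in S(x)$, $r>0$, and every entry of $\hat y$ and of $\hat w=M\hat y+b(x)$ is either $0$ or at least $r$;
\item[(L2)] if $\hat y_i=0$, then $z^i\in\SOL(\R_+^q\cap B_i,T(x,\cdot))\setminus S(x)$, where
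\[
B_i=\{y\in B(\hat y,2r):\ y_i\ge r/(2\kappa)\}.
\]
\end{enumerate}
The worst case is taken over the polyhedron
\[
P(x,\hat y)=\left\{y\ge0\ \left|\ \begin{array}{l}My+b(x)\ge0,\quad y_i=0\ \text{ if }\hat y_i=0,\\(My+b(x))_i=0\ \text{ if }\hat y_i>0\end{array}\right.\right\}.
\]

\begin{theorem}\label{thm:lcp}
Let $M$ be column sufficient. Conditions \textup{(L1)} and \textup{(L2)} can be satisfied if and only if $S(x)\ne\emptyset$, and they imply $P(x,\hat y)=S(x)$. Consequently, suppose that $F(x,\cdot)$ attains its supremum on $S(x)$ whenever this supremum is finite. Then \eqref{eq:P}, restricted to the points where $\varphi$ is finite, has the same values and global minimizers $x$ as
\begin{equation}\label{eq:ZL}
\min\Big\{F(x,y):\ x\in X,\ \textup{(L1)},\ \textup{(L2)},\ y\text{ solves }\max_{y\in P(x,\hat y)}F(x,y)\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
The game is box convex by Proposition~\ref{prop:examples}(iv). Suppose that $S=S(x)$ is nonempty. Since $S$ is convex, some $\hat y\in S$ has a support containing the supports of all points of $S$. Condition (L1) holds for small $r$. If $\hat y_i=0$, the nonempty compact set $\R^q_+\cap B_i$ misses $S$, so any equilibrium on it satisfies (L2).

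Now assume (L1) and (L2). Clearly $P(x,\hat y)\subset S$. Let $y\in S$ and $w=My+b(x)$. Since $(y+\hat y)/2\in S$,
\begin{equation}\label{eq:cross}
(y+\hat y)\odot(w+\hat w)=0.
\end{equation}
In particular, $w_i=0$ whenever $\hat y_i>0$. It remains to exclude $\hat y_i=0<y_i$.

In that case, decompose $(y-\hat y,w-\hat w)\in W$ into elementary vectors as above. One of them, $(d,Md)$, has $d_i>0$. Scale it to norm $r$, so that $d_i\ge r/\kappa$. Its negative entries occur only where $(\hat y,\hat w)$ is positive, and hence at least $r$. Its positive entries occur only where $(y,w)$ is positive. Therefore $(\hat y+d,\hat w+Md)$ is nonnegative, and it is complementary by \eqref{eq:cross}. So $\hat y+d\in S\cap\into B_i$. Lemma~\ref{lem:exclusion} gives $z^i\in S$, contradicting (L2).
\end{proof}

If $F(x,\cdot)$ is concave and differentiable, \eqref{eq:ZL} can be written as an MPCC. The inner constraints are affine, and hence constraint qualified. The alternatives are expressed by binary variables, which are complementarity constraints. The condition $z^i\notin S(x)$ says that the componentwise minimum of $z^i$ and $Mz^i+b(x)$ has inner product $1$ with some vector.

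\section{The dichotomy}\label{sec:dichotomy}

We consider two families of decision problems. In both, the question is whether some $x\in X$ satisfies $S(x)\ne\emptyset$ and $\varphi(x)<t$, for a given rational $t$. The structural properties of the data are promised and need not be verified.

\paragraph{Linear complementarity problems:} Let $\mathcal M$ be a class of square integer matrices closed under direct sums. An instance of $\mathrm{Pess}(\mathcal M)$ has $S(x)$ as in \eqref{eq:lcp}, with $M\in\mathcal M$. The map $b$ is rational and affine, $X$ is a rational polyhedron, and $F$ is a minimum of finitely many rational affine functions.

\paragraph{Polynomial games:} Let $\mathcal G$ be a class of games with polynomial maps and compact feasible sets, given by constraint qualified polynomial representations. Suppose that $\mathcal G$ is closed under products and under restriction to quotas. An instance of $\mathrm{Pess}(\mathcal G)$ satisfies Assumption~\ref{as:standard} with a given rational $R$, and its game belongs to $\mathcal G$ for every $x\in X$. The maps $h,g,T$ and the inequalities defining $X$ are rational polynomials. The function $F$ is a minimum of finitely many rational polynomials $F_l$, each concave in $y$.

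\begin{lemma}\label{lem:hard}
Fix a closed nonconvex set $E\subset\R^n$. From a formula $\Psi(\alpha,\beta)$ in $3$-conjunctive normal form, with $\alpha\in\{0,1\}^p$ and $\beta\in\{0,1\}^m$, one can compute in polynomial time a minimum $F$ of rational affine functions such that
\[
\inf_{x\in[0,1]^p}\ \sup_{y\in E^m}F(x,y)\ \begin{cases}\le-1/10&\text{if }\exists\alpha\,\forall\beta\ \neg\Psi(\alpha,\beta),\\ \ge0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
There are distinct $a^0,a^1\in E$ whose open segment misses $E$. Put $I_s=(s-\frac1{20},s+\frac1{20})$ for $s=0,1$, and choose a rational affine function $\chi$ with $\chi(a^s)\in I_s$. The closed set $E'=\{y\in E:\chi(y)\notin I_0\cup I_1\}$ misses $[a^0,a^1]$, so it misses a rational polytope containing this segment. After scaling the inequalities of the polytope, we obtain rational affine functions $\gamma_k$ that are nonnegative on $[a^0,a^1]$ and satisfy $\min_k\gamma_k<-1/10$ on $E'$. These choices depend only on $E$.

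Give the literals $\alpha_i,\neg\alpha_i,\beta_j,\neg\beta_j$ the values $x_i$, $1-x_i$, $\chi(y^j)$, $1-\chi(y^j)$. For each clause $C$, let $L_C$ be the sum of the values of its literals minus $1/4$. Let $F$ be the minimum of all $L_C$ and all $\gamma_k(y^j)$.

Suppose that $\Psi(\alpha,\cdot)$ is unsatisfiable, and take $x=\alpha$ and $y\in E^m$. If some $y^j$ is in $E'$, then $F(x,y)<-1/10$. Otherwise, define $\beta$ by $\chi(y^j)\in I_{\beta_j}$. A violated clause has $L_C\le3/20-1/4=-1/10$.

Suppose now that $\Psi(\alpha,\cdot)$ is satisfiable for every $\alpha$. Round $x$ to a nearest $\alpha$, choose a satisfying $\beta$, and put $y^j=a^{\beta_j}$. Every clause has a literal of value at least $1/2$, and all literals have value at least $-1/20$. Hence $F(x,y)\ge0$.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal M$ and $\mathcal G$ be classes with the closure properties above.
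\begin{enumerate}
\item[(i)] If every matrix in $\mathcal M$ is column sufficient, then $\mathrm{Pess}(\mathcal M)$ is in \textup{NP}. Otherwise it is $\Sigma_2^p$-complete.
\item[(ii)] If every instance of $\mathrm{Pess}(\mathcal G)$ satisfies Assumption~\ref{as:box}, then $\mathrm{Pess}(\mathcal G)$ is in $\exists\R$. Otherwise it is $\Sigma_2^p$-hard.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Suppose that $M$ is column sufficient. A feasible linear program with finite value attains it. By Theorem~\ref{thm:lcp}, the answer is therefore positive if and only if (L1) and (L2) hold at some $x\in X$ for which the system
\[
y\in P(x,\hat y),\qquad F(x,y)\ge t
\]
has no solution. Once the support of $\hat y$ is fixed, this system reads $Cy\le c(x)$, with $C$ constant and $c$ affine. By Farkas' lemma, it has no solution exactly when $\ip{\lambda}{c(x)}<0$ for a generator $\lambda$ of an extreme ray of $\{\lambda\ge0:C^\top\lambda=0\}$. Such generators can be taken of polynomial size.

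Conditions (L1) and (L2) are Boolean combinations of polynomially many linear inequalities in $(x,\hat y,r,(z^i))$. Their coefficients, including $\kappa$, have polynomial size. Guess the truth values of these inequalities and the vector $\lambda$. What remains is a system of weak and strict linear inequalities, which can be decided in polynomial time.

For arbitrary $M$, the question is an $\exists\forall$ sentence of linear real arithmetic, so it is in $\Sigma_2^p$ \cite{Son}. Suppose that some $M\in\mathcal M$ is not column sufficient. Choose $d$ with $d\odot Md\le0$ and $d\odot Md\neq0$. Only the signs of $(d,Md)$ matter, so $d$ can be taken rational. As in \cite{CPV}, put $b=(Md)^+-Md^+$, where $d=d^+-d^-$ is the decomposition into positive and negative parts. Then $Md^\pm+b=(Md)^\pm$. Thus $d^+$ and $d^-$ solve \eqref{eq:lcp} and their midpoint does not, so the solution set $E$ is closed and nonconvex. The direct sum of $m$ copies has solution set $E^m$. Deciding the sentence in Lemma~\ref{lem:hard} is $\Sigma_2^p$-complete \cite{Sto}, so that lemma, with $t=0$, proves hardness.

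(ii) Under Assumption~\ref{as:box}, Theorem~\ref{thm:main} shows that the answer is positive if and only if \eqref{eq:Z} has a feasible point of value less than $t$ for some $\eps\in(0,1]$. Proposition~\ref{prop:cq} does not use differentiability of $F$. A feasible $y$ solves the inner maximization exactly when a convex combination of the gradients of the active $F_l$ lies in the normal cone. As in Corollary~\ref{cor:mpcc}, we obtain a polynomial system of polynomial size.

Otherwise, some instance has a point $\bar x\in X$ and a quota $B$ such that
\[
E=\SOL(K(\bar x)\cap B,T(\bar x,\cdot))
\]
is nonconvex. We may assume that $B\subset Y$. This is a first-order condition on $\bar x$ and the bounds of $B$, with rational coefficients. By Tarski's transfer principle, these numbers can be chosen real algebraic. Treat them as additional leader variables, each fixed by its minimal polynomial and a rational isolating interval. The product of $m$ copies of the restricted game belongs to $\mathcal G$ and has equilibrium set $E^m$. Lemma~\ref{lem:hard} applies again.
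\end{proof}

Optimistic linear bilevel programming is NP-complete \cite{Jer,Buc}. Hence, unless $\mathrm{NP}=\Sigma_2^p$, the problem $\mathrm{Pess}(\mathcal M)$ reduces to it in polynomial time exactly when all matrices in $\mathcal M$ are column sufficient. Likewise, unless $\Sigma_2^p\subset\exists\R$, the problem $\mathrm{Pess}(\mathcal G)$ reduces in polynomial time to the threshold problem for MPCCs with polynomial data exactly when all its instances are box convex.

\section{Extension to robust constraints}\label{sec:robust}

Finally, consider
\begin{equation}\label{eq:RP}\tag{RP}
\min\{\theta(x):\ x\in X,\ \psi_k(x)\le0\ \ \forall k\in[m]\},\qquad\psi_k(x):=\sup_{y\in S(x)}G_k(x,y).
\end{equation}
In the setting of Theorem~\ref{thm:lcp}, one simply replaces $S(x)$ by $P(x,\hat y)$. In the setting of Section~\ref{sec:zeng}, we penalize the constraints, following \cite{PS}. Let $(\mathcal Z^\rho)$ be the problem of minimizing
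\[
\theta(x)+\rho\sum_{k=1}^m\max\{0,G_k(x,y^k)\}
\]
over $x\in X$, $\eps\in(0,1]$ and $m$ copies of the other variables of \eqref{eq:Z}, where the $k$th copy is feasible for $F=G_k$. Since $\eps$ is a variable, no coordination between $\eps$ and $\rho$ is required.

\begin{proposition}
Suppose that Assumption~\ref{as:standard} holds with each $G_k$ in place of $F$, and that Assumption~\ref{as:box} holds. Let $\theta$ and the $\psi_k$ be lower semicontinuous, and let \eqref{eq:RP} be feasible. Let $\rho_n>0$ tend to $+\infty$, let $\delta_n\to0$, and let $x_n$ be the leader's component of a $\delta_n$-minimizer of $(\mathcal Z^{\rho_n})$. Then every accumulation point of $(x_n)$ solves \eqref{eq:RP}.
\end{proposition}
\begin{proof}
Let $x_0$ be feasible for \eqref{eq:RP}. By Theorem~\ref{thm:main}, the infimum of $(\mathcal Z^{\rho_n})$ with $x=x_0$ fixed is $\theta(x_0)$, and
\[
\theta(x_n)+\rho_n\sum_{k=1}^m\max\{0,\psi_k(x_n)\}\le\theta(x_0)+\delta_n.
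\]
Since $\theta$ is bounded below on $X$, the sum tends to zero. By lower semicontinuity, every accumulation point $x^*$ is feasible and satisfies $\theta(x^*)\le\theta(x_0)$.
\end{proof}

\end{document}
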